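# How Small Can a Neural Network for Insideness Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The insideness problem asks which pixels of an $N\times N$ image lie inside a closed curve. Villalobos et al. (2021) solved it with about $\log_2N$ dilated layers followed by $3N/2$ kernels, and with a convolutional LSTM unrolled for up to $N^2$ steps. We determine the exact optimum for both architectures. For every $N\ge 8$, the minimum number of $3\times3$ dilated layers is $\lceil\log_3(N-3)\rceil$, and a bounded number of kernels per layer attains it. The minimum number of unrolling steps is $\lfloor (N-3)/2\rfloor$. A convolutional LSTM attains it with three kernels, and needs at most one more step with a single kernel. Finally, we prove that a network with one hidden layer needs exponentially many units or exponentially large values, even if every unit sees the whole image.

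## 1 Introduction

Deciding whether a point is inside a curve is a basic test of a vision system's ability to combine distant evidence (Minsky & Papert, 1969; Ullman, 1984). Villalobos et al. (2021) proved that two common segmentation architectures can pass this test on every digital Jordan curve. Their feed-forward network counts the crossings of a ray with about $\log_2N$ dilated layers and takes the parity with $3N/2$ kernels, so it has $\Theta(N)$ parameters. Their convolutional LSTM (ConvLSTM) colors the outside region within $N^2$ steps, using one kernel and weights that tend to infinity. They reported the first network as the smallest they had found, and asked for ways to shorten the unrolling of the second.

In this paper we improve both networks and prove matching lower bounds. We address three questions.

1. *How many dilated layers does insideness need?* Exactly $\lceil\log_3(N-3)\rceil$. Bounded width suffices at this depth, which lowers the number of parameters to the optimal order $\log N$.
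2. *How many unrolling steps does insideness need?* Exactly $\lfloor (N-3)/2\rfloor$. A ConvLSTM with fixed, finite weights reaches this number.
3. *Can a shallow network solve insideness?* Only at exponential cost, whatever the size of its kernels.

These results build on several known ideas. Filling a region by a running exclusive-or is standard in graphics (Ackland & Weste, 1981). It readily gives a recurrent solution in about $N$ steps, and recursive doubling (Kogge & Stone, 1973) gives bounded width at depth $\log_2N+O(1)$. We regard these two bounds as folklore, and our theorems improve their leading constants to the optimal ones. Receptive-field lower bounds go back to Minsky and Papert (1969), and Wang and Wu (2023) use them for universal approximation by convolutional networks. Our order of dilations resembles a step schedule for jump flooding (Rong & Tan, 2007). We also use the known fact that zero padding reveals position (Islam et al., 2020). The shallow lower bound follows the correlation method of Hajnal et al. (1993), with a new distribution on curves. We know of no earlier statement of the exact optima or of the exponential bound for insideness.

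## 2 Insideness for Digital Jordan Curves

We use the setting of Villalobos et al. (2021), with $N\ge8$ throughout. An image is a matrix $X\in\{0,1\}^{N\times N}$, extended by zeros to $\mathbb Z^2$, in which $1$ is black. It is a *curve* if its black pixels avoid the image border and induce a single cycle of length greater than four in the 4-neighbor grid. In particular, a curve contains no black $2\times2$ block.

Joining adjacent black pixels gives a simple polygon. For a white pixel $p$, put $s(p)=1$ if the polygon encloses $p$, and $s(p)=0$ otherwise. A network *solves insideness* if it outputs $s(p)$ at every white pixel of every curve. Its output at $p$ is obtained by thresholding an affine function of its final channels at $p$.

A *face* is a unit square whose corners are pixels. Each face is inside or outside the polygon, so it also has a label $s$. A white pixel has the same label as the four faces around it. Two adjacent faces have different labels exactly when both ends of their common side are black. Put $c_{i,j}=X_{i,j}X_{i+1,j}$. Walking along a row of faces gives, for white $(i,j)$,

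$$s(i,j)=\bigoplus_{k<j}c_{i,k}=\bigoplus_{k>j}c_{i,k}. \tag{1}$$

This is the ray-intersection formula of Villalobos et al. (2021), with the two labels exchanged.

## 3 How Many Dilated Layers Does Insideness Need?

A dilated layer (Yu & Koltun, 2016) with dilation $d_l$ computes

$$H^{(l)}(p)=\Big[\,b_l+\sum_{v\in\{-1,0,1\}^2}W_{l,v}\,H^{(l-1)}(p+d_lv)\Big]_+ ,\qquad H^{(0)}=X .$$

All maps are read as zero outside the image. The number of *kernels* of a layer is its number of output channels.

**Theorem 1.** *Let $L=\lceil\log_3(N-3)\rceil$.*

*(a) Some network with $L$ dilated layers solves insideness. Its weights are integers, and both their magnitudes and the number of kernels per layer are bounded by an absolute constant. Twelve kernels suffice unless $N-3^L\in\{1,2,3\}$.*

*(b) No network with fewer dilated layers solves insideness. This holds for all widths, dilations and activations, even with skip connections, additional $1\times1$ layers and position-dependent weights.*

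*(c) Any plain stack of stride-one convolutional layers that solves insideness, with kernels of any shape, has at least $3\log_3(N-4)$ nonzero weights.*

For example, the $42\times42$ images of Villalobos et al. (2021) need exactly four layers, and twelve kernels are enough. Their construction uses a product layer, six summing layers and a parity layer of $63$ kernels.

**The lower bound.** Split the largest admissible square by a vertical line. The left and right rectangles give opposite labels to the white pixels within the square, yet they differ only on its outline. A network with too few layers has pixels that never see this outline. Appendix A proves (b) and (c) in this way, and also counts the errors.

**The construction.** At depth $L$, a pixel may see only about half of the image width in each direction, so it must use a ray toward a nearby border. The usual increasing order of dilations loses part of that ray in the padding. We use the order $1,3^{L-1},\dots,9,3$, which avoids the loss. For the three largest sizes at each depth, the padding no longer tells the central pixels which border is nearer. They take a weighted vote among the four corners of their receptive field. Appendix B proves (a).

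## 4 How Many Unrolling Steps Does Insideness Need?

Call a recurrent network *local* if its initial state does not depend on $X$, and each step updates a pixel from the state and the image in its $3\times3$ neighborhood. A one-layer ConvLSTM (Shi et al., 2015) with $3\times3$ kernels is local.

The coloring method advances one pixel per step. It therefore takes order $N^2$ steps on a square into which a narrow serpentine channel has been cut. The next theorem removes this cost without enlarging the architecture.

**Theorem 2.** *Let $T=\lfloor (N-3)/2\rfloor$.*

*(a) No local recurrent network solves insideness in fewer than $T$ steps.*

*(b) A ConvLSTM with one $3\times3$ kernel solves insideness in $T+1$ steps, with weights of magnitude $O(\log N)$.*

*(c) A ConvLSTM with three $3\times3$ kernels solves insideness at step $T$ and at every later step, with weights independent of $N$.*

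**The constructions.** In (b), the initial state is constant except on the border. Two fronts move inward from the left and right sides, carrying the parity in (1). The input and output gates together compute an exclusive-or, and the cell keeps the answer once the front has passed. In (c), the initial state marks the right half of the image, and each half uses its own channel. Appendix A proves (a). Appendix C proves (b) and (c) for the actual sigmoid and hyperbolic tangent, without taking limits.

## 5 Can a Shallow Network Solve Insideness?

Large kernels remove the receptive-field obstacle. Two hidden layers then suffice: the first computes $c$, and the second takes the parity in (1) with $N$ kernels. This is essentially the ray-intersection network of Villalobos et al. (2021). They noted that a shallow network also suffices by universal approximation, but might be too large to implement. We confirm this suspicion.

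**Theorem 3.** *There is a constant $\mu>0$ such that the following holds for all large $N$. Let $p=(\lceil N/2\rceil,\lceil N/2\rceil)$ and*

$$f(X)=\sum_{k=1}^{U}\varphi_k(w_k\cdot X),$$

*where the $w_k$ are arbitrary real arrays, each $\varphi_k$ is monotone, and each summand has magnitude at most $B$ on curves. Suppose that $f\ge1$ on curves with $p$ inside and $f\le-1$ on curves with $p$ outside. Then $UB\ge2^{\mu N}$.*

The functions $\varphi_k$ absorb the biases and output weights. The theorem thus covers ReLU, sigmoid and threshold networks, whether convolutional or fully connected. The order of the exponent is optimal, because (1) involves at most $2N$ pixels and one unit per pattern suffices.

**Why parity is not the cause.** The parity of $N$ bits needs only $N$ hidden units. The difficulty is that a crossing is a product of two pixels, which no weighted sum of pixels can track. Appendix D proves this by constructing random curves on which every threshold unit is almost uncorrelated with $s(p)$.

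## 6 Conclusions

We have found the exact depth and the exact number of unrolling steps that insideness requires with $3\times3$ kernels. Narrow networks attain both, and extra width improves neither. Our results concern representation, and do not show that training finds these networks. We have not minimized the number of kernels in Theorem 1, and the constant in Theorem 3 is small. We leave open whether a single kernel can save the last step in Theorem 2(b), and whether Theorem 3 holds without the factor $B$.

## Appendix A. Two Curves That Look Alike

**Lemma A.1.** *Let $A_1,A_2$ be sets of at most $m$ nonzero integers each, and suppose $n=N-4-m\ge1$. Suppose the output at each pixel $p$ depends only on $p$ and on the image restricted to $p+(A_1\cup\{0\})\times(A_2\cup\{0\})$. Then on some curve at least $\max\{1,n(n-1)/2\}$ white pixels are mislabeled.*

*Proof.* Call a row $i\in[3,N-2]$ *blind* if $i+A_1$ contains neither $2$ nor $N-1$. A negative offset can reach only row $2$, and a positive offset only row $N-1$. Each offset therefore rules out at most one row, and at least $n$ rows are blind. Likewise, at least $n$ columns are blind.

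Choose $k\in\{4,5\}$ different from some blind column. The boundaries of $[2,N-1]\times[2,k]$ and $[2,N-1]\times[k,N-1]$ are curves, since $N\ge8$. They agree outside the rows and columns numbered $2$ and $N-1$.

A pixel in a blind row and a blind column other than $k$ receives the same output on both curves. It is white in both and inside exactly one, so one of the two outputs is wrong. There are at least $n\max\{1,n-1\}$ such pixels. ∎

Solving insideness thus requires $m\ge N-4$. We apply this three times.

- After $L$ dilated layers, the offsets in each coordinate have the form $\sum_l\varepsilon_ld_l$ with $\varepsilon_l\in\{-1,0,1\}$. We may take $m=3^L-1$, which gives Theorem 1(b).
- Suppose layer $l$ has nonzero weights at $k_l$ offsets, and there are $P$ nonzero weights in all. The output depends on at most $\prod_lk_l\le3^{P/3}$ offsets, because $k\le3^{k/3}$ for integers $k\ge0$. This gives Theorem 1(c).
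- After $t$ local steps we may take $m=2t$. Hence $t\ge\lceil (N-4)/2\rceil=\lfloor (N-3)/2\rfloor$, which gives Theorem 2(a).

## Appendix B. Ray Intersection at the Minimum Depth

Here $L\ge2$ and $N\le3^L+3$. Put

$$d_1=1,\qquad d_l=3^{L+1-l}\ \ (2\le l\le L),\qquad \rho=\sum_{l=2}^Ld_l=\frac{3^L-3}{2},\qquad R=\rho+1 .$$

### B.1 Building Blocks

A layer *stores* a map if the map is a linear combination of the layer's channels with no constant term. The next layer can read a stored map at its nine offsets, and reads zero outside the image.

For integers $0\le z\le r$,

$$z\bmod 2=[z]_++2\sum_{k=1}^{r-1}(-1)^k[z-k]_+ . \tag{2}$$

Thus $r$ kernels store the parity of $r$ bits (compare Shalev-Shwartz et al., 2017). For a bit $g$, replacing $z$ by $z-rg$ on the right makes the result zero when $g=1$.

More generally, any function $F$ of $r$ bits can be stored with $2^r$ kernels:

$$F(z)=\sum_{y\in\{0,1\}^r}F(y)\Big[1-\sum_k|z_k-y_k|\Big]_+ . \tag{3}$$

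Here $|z_k-y_k|$ is affine in the bit $z_k$.

Every multiple $t$ of $3$ in $[-\rho,\rho]$ has a unique balanced ternary expansion $t=\sum_{l=2}^L\varepsilon_ld_l$ with $\varepsilon_l\in\{-1,0,1\}$. It is positive exactly when its first nonzero digit is $+1$. In that case, each tail $t_k=\sum_{l\ge k}\varepsilon_ld_l$ satisfies

$$t_k=t\quad\text{or}\quad |t_k|\le t-3. \tag{4}$$

Indeed, if the first nonzero digit has weight $d$, then $t\ge(d+3)/2$, while the later tails have magnitude at most $(d-3)/2$.

### B.2 Summing Along a Ray

Let $b(p)$ be a bit computed from the $3\times3$ patch at $p$ that vanishes on the white patch. Since the image border is white, $b$ vanishes outside the image. Let $e$ be a unit vector along an axis. Let the *drift* $u$ be zero or a unit vector perpendicular to $e$.

Starting from $B_1=b$ and $P_1=0$, define the *sweep*

$$B_l(p)=B_{l-1}(p+d_lu),$$

$$P_l(p)=B_{l-1}(p+d_lu+d_le)\oplus\bigoplus_{\varepsilon=-1}^{1}P_{l-1}(p+d_lu+\varepsilon d_le),$$

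with zero padding. Layer $l$ can compute both maps.

**Lemma B.1.** *The identity*

$$P_L(p)=\bigoplus_{t=3,6,\dots,\rho}b(p+\rho u+te)$$

*holds in each of the following cases:*

*(i) $u=0$, and the numbers $r_\pm$ of image pixels beyond $p$ in the directions $\pm e$ satisfy $r_-\ge r_+-3$;*

*(ii) $p+[-\rho,\rho]^2$ lies in the image;*

*(iii) $p+\rho u$ lies outside the image.*

*Proof.* Expand the recursion. Each term passes from $P$ to $B$ at one layer. It has digit $+1$ at that layer, digit $0$ at earlier layers, and arbitrary digits at later layers. The terms therefore correspond bijectively to $t=3,6,\dots,\rho$. The term $b(p+\rho u+te)$ survives the padding exactly when all the points

$$p+\Big(\sum_{l\ge k}d_l\Big)u+t_ke,\qquad 2\le k\le L,$$

lie in the image.

In case (i), terms with $t>r_+$ are zero. For the others, (4) gives $-r_-\le t_k\le r_+$, so they survive. In case (ii), every term survives. In case (iii), every term on both sides is zero. ∎

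### B.3 Twelve Kernels When $N\le3^L$

Put $a=3\lfloor (N+1)/6\rfloor$. Then $N-4\le2a\le N+1$, and $3\le a\le\rho$ because $8\le N\le2\rho+3$. A pixel $(i,j)$ will use its left ray if $j\le a$, and its right ray otherwise.

**The first layer.** Three kernels compute $c_{i,k}=[X_{i,k}+X_{i+1,k}-1]_+$ for $k=j-1,j,j+1$. A fourth computes $c_{i,j-1}c_{i,j+1}$ as the conjunction of four pixels. Adjacent crossings would form a black $2\times2$ block, so this layer stores

$$b(i,j)=c_{i,j-1}\oplus c_{i,j}\oplus c_{i,j+1}=c_{i,j-1}+c_{i,j}+c_{i,j+1}-2c_{i,j-1}c_{i,j+1}.$$

**The two rays.** Run the sweeps $P^{\leftarrow}$ and $P^{\rightarrow}$ of $b$ without drift. Condition (i) reads $2j\le N+4$ for the left sweep and $2j\ge N-2$ for the right sweep. It holds for $j\le a$ and $j>a$, respectively. Hence

$$c_{i,j-1}\oplus P_L^{\leftarrow}(i,j)=\bigoplus_{k=j-R}^{j-1}c_{i,k}\quad(j\le a),\qquad c_{i,j+1}\oplus P_L^{\rightarrow}(i,j)=\bigoplus_{k=j+1}^{j+R}c_{i,k}\quad(j>a). \tag{5}$$

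The left sum covers its whole ray, since $j\le\rho$. For the right sum, note that $N\le a+\rho+3$. This follows from $N\le2\rho+3$ if $a=\rho$, and from $N\le2a+4$ if $a\le\rho-3$. Thus $j+R\ge N-1$ for $j>a$, and no crossing is missed. By (1), both expressions in (5) equal $s(i,j)$ at white pixels.

**Choosing the ray.** Write $a=\sum_{l=2}^L\varepsilon_ld_l$, with partial sums $a_l=\sum_{k=2}^l\varepsilon_kd_k$ and $a_1=0$. By (4), $0\le a_l\le N$. Let $\phi_l(j)=\mathbf 1[j\le a_l]$ and $\bar\phi_l=1-\phi_l$ on the image, each extended by zero. At every image pixel,

$$\phi_l(j)=\phi_{l-1}(j+d_l)\ \text{ if }\varepsilon_l=-1,\qquad \bar\phi_l(j)=\bar\phi_{l-1}(j-\varepsilon_ld_l)\ \text{ if }\varepsilon_l\in\{0,1\}.$$

These identities remain true when the right side reads the padding, because $0\le a_{l-1}\le N$. One channel therefore suffices. Starting from a constant in layer 1, each layer stores whichever of $\phi_l,\bar\phi_l$ the next layer needs.

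The bit $\mathbf 1[j\le a]$ is then affine in the inputs of layer $L$. That layer computes the two five-bit parities in (5) by (2), and uses this bit to switch off the unwanted one. Their sum is the output.

The first layer has five kernels and the last has ten. An intermediate layer has four for each sweep, three to carry $b,c_{i,j-1},c_{i,j+1}$, and one for the position. This makes twelve.

### B.4 A Vote Among Corners When $N>3^L$

Now $2R+2\le N\le2R+4$. Fix a white pixel $p$. For each of the four axis directions $u$, let $e$ be $u$ rotated counterclockwise by a right angle. Let $k_u=p+R(u+e)$, and let $f_u$ be the face at $k_u$ nearest to $p$. Define the *vote*

$$E_u=s(p)\oplus s(f_u)\oplus X(k_u).$$

It equals $s(p)$ exactly when $s(f_u)=X(k_u)$. In particular, it is correct if $k_u$ is white and outside the curve.

**Computing the votes.** Put $g_v(q)=X(q)X(q+v)$. Start at the face centered at $p+(u+e)/2$, and walk $\rho$ steps along $u$ and then $\rho$ steps along $e$. The walk ends at $f_u$, so

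$$E_u=X(k_u)\oplus\bigoplus_{t=1}^{\rho}g_e(p+tu)\oplus\bigoplus_{t=1}^{\rho}g_u(p+\rho u+te).$$

Each of the two sums has the form

$$\bigoplus_{t=1}^{\rho}g(q+tv)=g(q+v)\oplus g(q+Rv)\oplus\bigoplus_{t=3,6,\dots,\rho}b(q+tv),$$

where $b(q)=g(q-v)\oplus g(q)\oplus g(q+v)$ depends only on the patch at $q$. Thus $E_u$ is the parity of a sweep along $u$ without drift, a sweep along $e$ with drift $u$, and five bits from the patches at $p$, $p+\rho u$ and $p+\rho(u+e)$.

A bit at $p+\rho w$, with $w\in\{-1,0,1\}^2$, is brought to $p$ by reading offset $d_lw$ in each layer $l\ge2$. The result is zero if $p+\rho w$ is outside the image. Otherwise no intermediate point is outside, so the five patch bits always arrive correctly. Transporting the constant $1$ in the same way determines the flag $\phi_u$, which is $1$ when $p+\rho u$ is outside the image.

Let $\tilde E_u$ be the bit obtained from the padded sweeps. The network outputs the sign of

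$$\sum_u\big(3-X(k_u)+7\phi_u\big)\big(2\tilde E_u-1\big). \tag{6}$$

Each layer stores a bounded number of functions of a bounded number of bits. The last layer stores (6) directly as one such function. By (3), the number of kernels and the integer weights are bounded.

**Pixels with a flag.** If $\phi_u=1$, cases (i) and (iii) of Lemma B.1 give $\tilde E_u=E_u$. The corner $k_u$ is outside the image, so this vote is correct and has weight $10$. The unflagged votes have total weight at most $9$.

**Pixels without a flag.** By case (ii), all four votes are computed exactly. A white corner has weight $3$ and a black corner has weight $2$. By reflection, assume that $p=(i,j)$ has $i,j\le(N+1)/2$, so that $i,j\le R+2$. The top corners then have row index at most $2$, and the left corners have column index at most $2$. A white pixel with such an index is outside the curve, and its vote is correct.

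Suppose $j<R+2$. Both left corners are white and correct, with total weight $6$. The top right corner is either white and correct, or has weight $2$. The wrong votes therefore weigh at most $5$. The case $i<R+2$ is symmetric.

Suppose $i=j=R+2$. We show that the top left, top right and bottom left votes are correct. Only black corners need checking.

- If the top left corner $(2,2)$ is black, its neighbors on the curve are $(2,3)$ and $(3,2)$. Its face is then inside.
- The top right corner is $(2,k)$ with $k\ge N-2$. If it is black, so is $(2,k-1)$. Otherwise its neighbors would be $(3,k)$ and $(2,k+1)$, with $k+1=N-1$. This would force $(3,N-1)$ to be black and create a black $2\times2$ block. So the top side of the corner's face is on the curve. The face above is outside, and hence this face is inside.
- The bottom left corner is symmetric to the top right.

The correct votes weigh at least $6$, and the remaining vote weighs at most $3$. This completes the proof of Theorem 1(a). ∎

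## Appendix C. Ray Intersection with a ConvLSTM

A ConvLSTM updates its cell and hidden states by

$$C^t=F^t\odot C^{t-1}+I^t\odot\tilde C^t,\qquad H^t=O^t\odot\tanh C^t .$$

The gates $I,F,O$ are sigmoids of affine $3\times3$ convolutions of $X$ and $H^{t-1}$. The candidate $\tilde C$ is the hyperbolic tangent of such a convolution.

We set $\tilde C\equiv1/2$ through its bias, and rescale by $\gamma=2C$ and $h=H/\tanh(1/2)$. Then

$$\gamma^t=F^t\gamma^{t-1}+I^t,\qquad h^t=O^t\psi(\gamma^t),\qquad \psi(z)=\frac{\tanh(z/2)}{\tanh(1/2)} .$$

The function $\psi$ fixes $-1,0,1$ and is $\tfrac32$-Lipschitz. Each gate will be $\sigma(qz)$ for an affine *argument* $z$. We first analyze the *ideal* network, whose gates are $\mathbf 1[z>0]$.

We fix a row $i$ and omit its index. Put $x_j=X_{i,j}+X_{i+1,j}$, so that $c_j=1$ exactly when $x_j=2$.

### C.1 One Kernel

Initialize $h=\gamma=0$ in column $1$, and also in column $N$ if $N$ is even. Initialize $h=\gamma=-1$ elsewhere. With

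$$y=h^{t-1}_{j-1}+h^{t-1}_{j+1}+1,\qquad w=h^{t-1}_j+1,$$

use the arguments

$$z_I=2y+x_j-\tfrac32-7w,\qquad z_F=-y-\tfrac12+4w,\qquad z_O=\tfrac52-y-x_j+3w .$$

Substitution gives the following ideal gates. In every case the argument has magnitude at least $1/2$.

| Situation | $I$ | $F$ | $O$ |
|---|---|---|---|
| Waiting: $w=0$, $y=-1$ | $0$ | $1$ | $1$ |
| Firing: $w=0$, $y\in\{0,1\}$ | $y\vee c_j$ | $0$ | $\neg(y\wedge c_j)$ |
| Finished: $w\in\{1,2\}$, $-1\le y\le3$ | $0$ | $1$ | $1$ |

A waiting pixel keeps $h=\gamma=-1$. A firing pixel gets $\gamma=y\vee c_j$ and $h=y\oplus c_j$. From then on it is finished, with $h=\gamma=y\vee c_j$.

Let $N'=2\lceil N/2\rceil$. Column $N'$ starts with $h=0$, by initialization or by padding. We claim that at step $t\le N'/2-1$ exactly the columns $1+t$ and $N'-t$ fire. By induction, the outer neighbor of each has just fired (or holds its initial zero), and the inner neighbor still has $h=-1$. So $y$ is the outer neighbor's value. The columns between the two are waiting, and all others are finished.

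The same induction shows that $y=\bigoplus_{k<j}c_k$ on the left front and $y=\bigoplus_{k>j}c_k$ on the right front. A white pixel has $c_j=0$, so by (1) it has $h=s(i,j)$ from the step at which it fires. Every column is correct after $N'/2-1=T+1$ steps.

**Finite weights.** Take $q=4\ln(100N)$ and $\delta=e^{-q/4}=1/(100N)$. We claim that after $t\le N/2$ steps, $\gamma$ and $h$ differ from their ideal values by at most $2t\delta$ and $4t\delta\le1/50$, respectively.

Assume the claim at step $t-1$. The coefficients of $h$ in each argument have absolute sum at most $11$, so the argument moves by less than $1/4$. Each gate is then within $\delta$ of its ideal value. Since $F\le1$ and the ideal cell has magnitude at most $1$, the error in $\gamma$ grows by at most $2\delta$. The error in $h$ is at most $\delta+\tfrac32\cdot2t\delta\le4t\delta$, as claimed. Thresholding $h$ at $1/2$ proves Theorem 2(b). ∎

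### C.2 Three Kernels

Call the rescaled hidden channels $u,v,m$. Initially $u=v=0$ and $m_j=\mathbf 1[j>N/2]$, and each cell equals its hidden value. All forget gates have argument $-1$. The other arguments are as follows.

| Channel | $z_I$ | $z_O$ |
|---|---|---|
| $u$ | $2u_{j+1}+x_{j+1}-\frac32$ | $\frac52-u_{j+1}-x_{j+1}-3(1-m_j)$ |
| $v$ | $2v_{j-1}+x_{j-1}-\frac32$ | $\frac52-v_{j-1}-x_{j-1}-3m_j$ |
| $m$ | $m_j-\frac12$ | $1$ |

In the ideal network $m$ never changes, $u$ vanishes on the left half, and $v$ vanishes on the right half. On their own halves,

$$u_j^t=u_{j+1}^{t-1}\oplus c_{j+1}=\bigoplus_{k=j+1}^{j+t}c_k,\qquad v_j^t=v_{j-1}^{t-1}\oplus c_{j-1}=\bigoplus_{k=j-t}^{j-1}c_k .$$

Crossings occur only in columns $2,\dots,N-1$. Hence $u+v=s$ at all white pixels once $t\ge\lceil N/2\rceil-2=T$.

Take $q=23$, so that $\delta=e^{-q/4}<1/300$. Suppose the errors in $\gamma$ and $h$ are at most $3\delta$ and $6\delta<1/50$. As before, every gate is within $\delta$ of its ideal value. The ideal forget gate is zero and $|\gamma|\le2$, so the next errors are at most $2\delta+\delta$ and $\delta+\tfrac32\cdot3\delta\le6\delta$. The bounds therefore hold at every step. Thresholding $u+v$ at $1/2$ proves Theorem 2(c). ∎

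## Appendix D. Curves That Defeat One Hidden Layer

### D.1 A Chain of Switches

Use Cartesian coordinates centered at $p$, and a coarse grid whose unit is $20$ pixels. Let $m=\lfloor (N-4)/160\rfloor-1$. For each $r=4,8,\dots,4m$, we define two *pieces*. Each consists of two disjoint paths from the upper *ports* $(\pm1,r+4)$ to the lower ports $(\pm1,r)$.

The piece of type $0$ consists of the two vertical segments. The piece of type $1$ consists of the paths through

$$(-1,r+4),\ (-1,r+3),\ (-r-3,r+3),\ (-r-3,-r-3),\ (r+3,-r-3),\ (r+3,r+1),\ (1,r+1),\ (1,r)$$

and

$$(1,r+4),\ (1,r+2),\ (-1,r+2),\ (-1,r).$$

Both pieces contain the four coarse unit edges at the ports, which we call *legs*. The rest of each piece has maximum norm between $r+1$ and $r+3$.

Choose one piece for each $r$, and join the two highest ports and the two lowest ports by horizontal segments. The result is a single curve that fits in the image. The downward ray from $p$ crosses each piece of type $1$ once and meets nothing else. Thus $s(p)$ is the parity of the sum of the types.

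We allow two small changes to a piece, both measured in pixels.

- A *shift* translates all its edges except the legs by one vector $v\in\{(\pm4,-1),(-1,\pm4)\}$. Each leg then runs vertically for $10$ pixels from its port, horizontally by the first coordinate of $v$, and vertically to its translated end.
- A *bump* $[a,b]$, with $b\ge a+2$, on a horizontal edge at height $y$ replaces the pixels $(a+1,y),\dots,(b-1,y)$ by $(a,y+1),\dots,(b,y+1)$. On vertical edges the coordinates are exchanged.

We only use parallel bumps that are at least three pixels from each other and from the ends of their coarse edge. Such changes create no contact between nonconsecutive pixels and do not move the curve across $p$. Call the resulting pieces, and the original ones, *variants*. Any choice of one variant for each $r$ still gives a curve, with the same formula for $s(p)$.

Identify a variant with the indicator array of its pixels, omitting its lower ports. The image is then a fixed array plus the sum of the chosen variants.

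### D.2 A Linear Relation Among Variants

**Lemma D.1.** *For each $r$ there are variants $Y_1,\dots,Y_{98}$, with types $\tau_l$, and signs $\epsilon_l=\pm1$, such that*

$$\sum_l\epsilon_lY_l=0,\qquad\sum_l\epsilon_l=0,\qquad\sum_l\epsilon_l\tau_l=1 .$$

*Proof.* Let $\beta[a,b]$ be the change in the array caused by a bump. Then

$$\beta[a,a+2]+\beta[a+1,a+3]-\beta[a,a+3]=\mathbf 1_{\{(a+1,y+1),\,(a+2,y+1)\}} . \tag{7}$$

So three bumps combine to a single domino next to the edge.

Let $Z_0,Z_1$ be the original pieces, with their paths oriented from the upper ports to the lower ones. Assign to each coarse unit edge its first $20$ pixels, and split these into ten consecutive dominoes. The legs cancel in $Z_1-Z_0$. Hence $Z_1-Z_0$ is the sum of the remaining dominoes of $Z_1$ minus the sum of those of $Z_0$.

Consider such a domino on a horizontal edge whose positions are numbered $0,\dots,20$ from the left. It occupies positions $a+1,a+2$ with $-1\le a\le18$. Assign it the shift $(-4,-1)$ if $a\le8$, and $(4,-1)$ otherwise. The shifted edge runs directly below the domino and extends at least three pixels beyond each end of $[a,a+3]$. Treat vertical dominoes in the same way, with coordinates exchanged.

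Group the dominoes by the type of their piece, their assigned shift, and their index modulo $3$ along their edge. There are $2\cdot4\cdot3=24$ classes, some possibly empty. Within a class, the intervals $[a,a+3]$ on one edge are at least three pixels apart.

For a given class, let $V_0$ be the shifted piece. Form $V_1,V_2,V_3$ from it by adding, at every domino of the class, the bump $[a,a+2]$, $[a+1,a+3]$ or $[a,a+3]$, respectively. These four variants have the same type. By (7), $V_1+V_2-V_3-V_0$ is the sum of the dominoes in the class.

Substituting into $Z_1-Z_0$ gives a relation with $2+4\cdot24=98$ terms. Each group of four contributes zero to both $\sum\epsilon_l$ and $\sum\epsilon_l\tau_l$. The pair $Z_1-Z_0$ contributes $0$ and $1$. ∎

### D.3 The Correlation Bound

For each $r$ independently, choose $l\in\{1,\dots,98\}$ uniformly and use the variant $Y_l$. This defines a random curve $X$.

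Fix a real array $\theta$ and a value of $r$, and put $\omega_l=(-1)^{\tau_l}e^{\mathrm i\theta\cdot Y_l}$. Lemma D.1 gives $\prod_l\omega_l^{\epsilon_l}=-1$. Since the signs sum to zero, unit complex numbers with this property cannot all be equal. By compactness, their average has modulus at most an absolute constant $\eta<1$. Independence now gives, for every $\theta$,

$$\Big|\mathbb E\big[(-1)^{s(p)}e^{\mathrm i\theta\cdot X}\big]\Big|\le\eta^m . \tag{8}$$

Every linear threshold function of $n$ bits has a representation with integer weights of magnitude $2^{O(n\log n)}$ (Muroga et al., 1961). A threshold function $g$ of the image is therefore the indicator of an interval of $\mathbb Z/M\mathbb Z$ evaluated at $w\cdot X$, where $w$ is an integer array and $\log M=O(N^2\log N)$.

The Fourier coefficient of an interval at frequency $k$ has modulus at most $1/(2|k|)$ for $0<|k|\le M/2$. The coefficients thus have absolute sum $O(\log M)$. Applying (8) to each frequency gives

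$$\Big|\mathbb E\big[(-1)^{s(p)}g(X)\big]\Big|\le O(N^2\log N)\,\eta^m .$$

Finally, let $f$ be as in Theorem 3. On the finite set of curves, each monotone summand is a constant of magnitude at most $B$ plus a combination of threshold functions whose coefficients have absolute sum at most $2B$. Therefore

$$1\le\mathbb E\big[(2s(p)-1)f(X)\big]\le 3UB\cdot O(N^2\log N)\,\eta^m .$$

Since $m=N/160-O(1)$, this proves Theorem 3. ∎
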